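# An accelerated randomized Bregman-Kaczmarz method whose rate is set by the sparsity of the solution

Claude

*Autonomous unpublished manuscript*

**Abstract.** The known rates of accelerated Bregman-Kaczmarz methods depend on the Euclidean norms of the rows, however sparse the solution is. We show that, given a bound $s\le n/2$ on the number of nonzero entries of the solution in $\mathbb R^n$, each row norm can be replaced by the norm of the $s$ largest entries of that row. The price is a factor $O(\log(n/s))$ in the squared error, and no assumption on the matrix is needed. The method changes the objective off the set of sparse vectors, which keeps the solution and makes the dual function much smoother. For the objective $\lambda\|x\|_1+\frac12\|x\|_2^2$ a step costs $O(n+s\log s)$ operations, and for matrices with entries $\pm1$ the iteration bound improves by a factor of order $\sqrt{n/(s\log(n/s))}$. For this objective we also prove a lower bound against all methods that read between $\log_2(n/s)$ and $m/50$ of the $m$ equations. A variant of our method without momentum attains it up to a constant, logarithm included. The upper bounds extend to approximately sparse and to low-rank solutions.

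## I. Introduction

Let
$$\mathbf Ax=b,\qquad \mathbf A\in\mathbb R^{m\times n},\tag{1}$$
be a consistent linear system whose nonzero rows $a_i^\top$ are read one at a time. Among its solutions we look for
$$\hat x=\operatorname*{argmin}_{x\in\mathbb R^n} f(x)\quad\text{subject to}\quad \mathbf Ax=b,\tag{2}$$
where $f:\mathbb R^n\to\mathbb R$ is 1-strongly convex. The main example is the sparsity-promoting function
$$f(x)=\lambda\|x\|_1+\tfrac12\|x\|_2^2.\tag{3}$$

Tondji, Lorenz and Necoara [1] introduced the accelerated randomized Bregman-Kaczmarz method (ARBK) for (2). For rows of equal norm and $k\ge m$, their bound on $\mathbb E\|x_k-\hat x\|_2^2$ is at best of order $(\sum_i\|a_i\|_2)^2\|\hat y\|_2^2/k^2$, where $\hat y$ is a Lagrange multiplier. All $n$ columns enter this bound, even if $\hat x$ uses only $s$ of them.

If the support of $\hat x$ were known, the other columns could be deleted. Row $i$ would then have norm at most $\|a_i\|_{(s)}$, the Euclidean norm of its $s$ largest entries in modulus. We show that knowing $s$ is enough to obtain this gain, up to a logarithm. If $\hat x$ has at most $s\le n/2$ nonzero entries, our method satisfies
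$$\mathbb E\|x_k-\hat x\|_2^2\le C\log(n/s)\,\frac{\big(\sum_i\|a_i\|_{(s)}\big)^2\|\hat y\|_2^2}{k^2}\tag{4}$$
for every matrix, with an absolute constant $C$.

### A. Related work

The sparse Kaczmarz method goes back to [2]. Schöpfer and Lorenz [3] proved linear convergence of its randomized version, and a restarted block version of ARBK with an accelerated linear rate is given in [4]. For (3), these linear rates involve the smallest nonzero entry of $\hat x$ and the smallest positive singular value over all column submatrices of $\mathbf A$. More recent variants include [5], [6]. To our knowledge, the guarantees for general matrices in this literature all use norms of entire rows or blocks.

Rates that depend on sparsity are known for related problems. Multistage mirror descent [7], [8] and the methods of [9] obtain them when the objective has quadratic growth or restricted strong convexity. Applied to the residual of (1), they need a lower bound on restricted singular values. Methods for matrix games [10] exploit a bound on $\|\hat x\|_1$ and reduce the duality gap at the rate $1/k$. Estimate (4) has the rate $1/k^2$ and needs no singular value bound.

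Our mirror map combines three known ideas. The squared $k$-support norm [11] agrees with the squared Euclidean norm on sparse vectors, but is not strongly convex. The $p$-norm maps with $p\approx\log n$ [12] are strongly convex for the $\ell_1$-norm, but change the solution of (2). Capped weights are used in online learning [13]. The acceleration scheme is that of [14], [15], moved to the primal space as in [1]. The variant without momentum is a form of regularized dual averaging [16].

### B. Contribution

- We construct an objective that equals $f$ on sparse vectors and whose conjugate is $O(\log(n/s))$-smooth for $\|\cdot\|_{(s)}$. The method needs the gradient of this conjugate, which we give in closed form for (3).
- We prove (4), and a bound of order $\log(n/s)\sum_i\|a_i\|_{(s)}^2\|\hat y\|_2^2/k$ for the variant without momentum. If $\hat x$ is not $s$-sparse, both hold with an additional tail term (Theorem IV.2). They also hold for low-rank matrix solutions (Theorem IV.5).
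- Under a robust null space property, restarts give a nearly logarithmic dependence on the accuracy, independent of the smallest entry of the solution (Theorem IV.4).
- For (3) with $\lambda>0$, $n\ge5s$ and $\log_2(n/s)\le k\le m/50$, no method reading $k$ equations improves the $1/k$ bound by more than a constant in the worst case. The same holds for (4) when $m=50k$ (Theorem V.1). We also give systems on which ARBK itself, and not only its bound, is slower by a factor of order $\sqrt{n/\log n}$ (Proposition V.2).

### C. Outline

Section II fixes notation. The mirror map and the method are built in Section III and analyzed in Section IV. Section V contains the lower bounds, and Section VI concludes.

## II. Notation and basic notions

We write $[n]=\{1,\dots,n\}$, $\mathbf 1$ for the all-ones vector, and $\log$ for the natural logarithm. A vector is *$s$-sparse* if it has at most $s$ nonzero entries. For $v\in\mathbb R^n$ let
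$$\|v\|_{(s)}=\max_{|J|=s}\|v_J\|_2,\qquad \operatorname{tail}_s(v)=\min_{|J|=s}\|v_{[n]\setminus J}\|_1 .$$
The soft shrinkage operator is $S_\lambda(v)_j=\operatorname{sign}(v_j)\max\{|v_j|-\lambda,0\}$.

The Fenchel conjugate of $f$ is $f^*$, and the dual function of (2) is $\Psi(y)=f^*(\mathbf A^\top y)-\langle b,y\rangle$. Since $f$ is finite, there is a multiplier $\hat y$ with $\mathbf A^\top\hat y\in\partial f(\hat x)$. We fix any such $\hat y$. It satisfies $\Psi(\hat y)=-f(\hat x)$. Strong convexity means that
$$h=f-\tfrac12\|\cdot\|_2^2$$
is convex.

We allow the equations to be partitioned into blocks $\mathbf A_ix=b_i$. Let $\ell_i>0$ be any numbers with
$$\|\mathbf A_i^\top v\|_{(s)}\le\ell_i\|v\|_2\quad\text{for all }v.\tag{5}$$
For single rows one can take $\ell_i=\|a_i\|_{(s)}$ or $\ell_i=\sqrt s\,\|a_i\|_\infty$.

Throughout, $s$ is an integer with $1\le s\le n/2$, and
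$$p=\max\{4,\,2\log(n/s)\},\qquad \kappa=\tfrac12-\tfrac1p\ge\tfrac14,\qquad L=6p .$$
Thus $L=O(\log(n/s))$. Constants have not been optimized.

## III. A capped mirror map and the Bregman-Kaczmarz method

Define the convex $C^1$ function
$$\psi(\alpha)=\begin{cases}|\alpha|^p/p,&|\alpha|\le1,\\ \alpha^2/2-\kappa,&|\alpha|\ge1.\end{cases}$$
It satisfies
$$\max\{0,\alpha^2/2-\kappa\}\le\psi(\alpha)\le\alpha^2/2.\tag{6}$$
Put $\omega(\alpha)=\min\{1,|\alpha|\}^{p-2}$ and $w(\alpha)=\min\{1,|\alpha|\}^p$. Then $\psi'(\alpha)=\alpha\,\omega(\alpha)$, and $\psi''\le(p-1)\omega$ away from $\pm1$. For $u\in\mathbb R^n$ let
$$\Phi(u,\tau)=\tau^2\sum_{j=1}^n\psi(u_j/\tau)+2s\kappa\tau^2,\qquad G(u)=\inf_{\tau>0}\Phi(u,\tau).$$

The gradient of $G$ will be the following map $T$. If $u$ is $2s$-sparse, set $T(u)=u$. Otherwise there is a unique $\tau=\tau(u)>0$ with
$$\sum_jw(u_j/\tau)=2s,\tag{7}$$
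and we set
$$T(u)_j=u_j\min\{1,|u_j|/\tau\}^{p-2}.$$
So $T$ keeps the entries above $\tau$ and damps the others. If $|u_1|\ge\dots\ge|u_n|$, the left side of (7) equals $\min_{0\le q\le n}\big(q+\tau^{-p}\sum_{j>q}|u_j|^p\big)$, and therefore
$$\tau^p=\min_{0\le q<2s}\ \frac1{2s-q}\sum_{j>q}|u_j|^p .$$
Only the $2s$ largest entries have to be sorted. Hence $T$ costs $O(n+s\log s)$ operations, counting a power as one operation.

**Lemma III.1.** *The function $G$ is convex and differentiable with $\nabla G=T$. For all $u,v\in\mathbb R^n$,*
$$\tfrac12\|u\|_{(2s)}^2\le G(u)\le\tfrac12\|u\|_2^2,\tag{8}$$
$$G(u+v)\le G(u)+\langle T(u),v\rangle+\tfrac L2\|v\|_{(s)}^2.\tag{9}$$

*Proof.* For the lower bound in (8), apply $\psi(\alpha)\ge\alpha^2/2-\kappa$ to the $2s$ largest entries and $\psi\ge0$ to the rest. For the upper bound, use (6) and let $\tau\to0$.

Put $r=\tau^2$. The $j$th summand of $\Phi$ is $|u_j|^pr^{1-p/2}/p$ where $u_j^2\le r$, and $u_j^2/2-\kappa r$ elsewhere. Both expressions are convex in $(u_j,r)$, since $|u|^pr^{-\beta}$ has a positive semidefinite Hessian for $0\le\beta\le p-1$. Their values and gradients agree on $u_j^2=r$. Thus $\Phi$ is jointly convex in $(u,r)$, and $G$ is convex. Moreover,
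$$\partial_r\Phi=\kappa\Big(2s-\sum_jw(u_j/\tau)\Big),$$
so the infimum is attained at $\tau(u)$ if $u$ is not $2s$-sparse.

It follows that $G$ is touched from above at every $u$ by a differentiable function with gradient $T(u)$. This function is $\frac12\|\cdot\|_2^2$ if $u$ is $2s$-sparse, and $\Phi(\cdot,\tau(u))$ otherwise. Being convex, $G$ is therefore $C^1$ with $\nabla G=T$.

Suppose that $u$ is not $2s$-sparse, and put $\omega_j=\omega(u_j/\tau(u))\in[0,1]$. Hölder's inequality and (7) give
$$\sum_j\omega_j\le(2s)^{1-2/p}n^{2/p}\le2es.\tag{10}$$
The numbers $\omega_j/(2e)$ lie in $[0,1]$ and sum to at most $s$. Using the majorant $\Phi(\cdot,\tau(u))$, we obtain
$$\limsup_{\epsilon\to0}\frac{G(u+\epsilon v)+G(u-\epsilon v)-2G(u)}{\epsilon^2}\le(p-1)\sum_j\omega_jv_j^2\le L\|v\|_{(s)}^2.\tag{11}$$

Now let $u,v$ be arbitrary and put $\phi(t)=G(u+tv)-\frac L2t^2\|v\|_{(s)}^2$. It suffices to show that $\phi$ is concave.

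If the supports of $u$ and $v$ together have at most $2s$ elements, then $G(u+tv)$ is quadratic in $t$ with second derivative $\|v\|_2^2\le2\|v\|_{(s)}^2$, so $\phi$ is concave. Otherwise $u+tv$ is $2s$-sparse for only finitely many $t$. Between these points the upper second symmetric derivative of $\phi$ is nonpositive by (11), so $\phi$ is concave there by Schwarz's criterion. Since $\phi$ is $C^1$, it is concave on $\mathbb R$. ∎

The next lemma converts a dual gap into a Euclidean error without a further loss of $\log(n/s)$.

**Lemma III.2.** *Let $u,v\in\mathbb R^n$ and $\Delta=G(u)-\langle u,v\rangle+\frac12\|v\|_2^2$. Then*
$$\|T(u)-v\|_2^2\le36\Delta+81\operatorname{tail}_s(v)^2/s .$$

*Proof.* If $u$ is $2s$-sparse, then $\Delta=\frac12\|T(u)-v\|_2^2$. Otherwise, by homogeneity, assume $\tau(u)=1$. For real $\alpha,\beta$ let $\delta(\alpha,\beta)=\psi(\alpha)-\alpha\beta+\beta^2/2$. We claim that
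$$\delta+\kappa w(\alpha)\ge\tfrac14(\psi'(\alpha)-\beta)^2-\min\{1,|\beta|\},\qquad \delta\ge-\min\{\kappa,|\beta|\}.\tag{12}$$

Put $\xi=\psi'(\alpha)$ and $d=\alpha-\xi$. Then $|d|\le1$, $d\xi\ge0$ and $d^2+d\xi\le1$. Since $\psi(\alpha)+\kappa w(\alpha)=\alpha\xi/2$,
$$\delta+\kappa w(\alpha)=\tfrac12(\xi-\beta)^2+\tfrac12d\xi-d\beta=\tfrac12(\xi-\beta)^2+d(\xi-\beta)-\tfrac12d\xi .$$
The middle expression is at least $\frac12(\xi-\beta)^2-|\beta|$. The last is at least $\frac14(\xi-\beta)^2-d^2-\frac12d\xi$. This proves the first inequality.

Next, (6) gives $\delta\ge-\kappa$. If $|\beta|<\kappa$, the minimum of $\delta$ over $\alpha$ is attained in $[-1,1]$, where $\delta\ge-|\beta|$. This proves (12).

We have $\Delta=\sum_j\delta(u_j,v_j)+2s\kappa$. Summing (12), using (7) and writing $t=\operatorname{tail}_s(v)$, we get
$$\Delta\ge\tfrac14\|T(u)-v\|_2^2-s-t,\qquad \Delta\ge\kappa s-t\ge\tfrac s4-t.\tag{13}$$
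Add eight times the second inequality to the first, and use $s-9t\ge-81t^2/(4s)$. ∎

We now replace the quadratic part of $f$ by $G^*$ and set
$$g=h+G^*,\qquad \Psi_s(y)=g^*(\mathbf A^\top y)-\langle b,y\rangle .$$
By (8), $g$ is finite and $g\ge f$, with equality at all $2s$-sparse vectors. In particular, a $2s$-sparse solution of (2) also minimizes $g$ subject to (1).

**Lemma III.3.** *The function $g^*$ is differentiable, and for all $z,v$,*
$$g^*(z+v)\le g^*(z)+\langle\nabla g^*(z),v\rangle+\tfrac L2\|v\|_{(s)}^2.\tag{14}$$
*For every $y\in\mathbb R^m$,*
$$\|\nabla g^*(\mathbf A^\top y)-\hat x\|_2^2\le36\big(\Psi_s(y)-\Psi_s(\hat y)\big)+81\operatorname{tail}_s(\hat x)^2/s.\tag{15}$$
*For the objective (3), $\nabla g^*(z)=T(S_\lambda(z))$.*

*Proof.* Since $h$ and $G^*$ are finite and convex,
$$g^*(z)=\min_u\{h^*(z-u)+G(u)\}.$$
Let $u$ attain the minimum. Using $u+v$ as a candidate for $z+v$ and applying (9) gives (14) with $T(u)$ in place of the gradient. As $g^*$ is convex, it follows that $\nabla g^*(z)=T(u)$.

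Let $z=\mathbf A^\top y$. The Fenchel-Young inequality for $h$ gives
$$\Psi_s(y)+f(\hat x)=g^*(z)-\langle z,\hat x\rangle+f(\hat x)\ge G(u)-\langle u,\hat x\rangle+\tfrac12\|\hat x\|_2^2 .$$
Also $g^*\le f^*$, so $f(\hat x)=-\Psi(\hat y)\le-\Psi_s(\hat y)$. Lemma III.2 now yields (15).

For (3), $h^*$ is the indicator function of $[-\lambda,\lambda]^n$. Since $G$ is nondecreasing in each $|u_j|$, the choice $u=S_\lambda(z)$ is optimal. ∎

Algorithm 1 is coordinate descent on $\Psi_s$, written in the primal space. It has two modes.

> **Algorithm 1: Capped Bregman-Kaczmarz method**
>
> **Input:** $\mathbf A$, $b$, $s$, numbers $\ell_i$ satisfying (5), and a mode.
>
> 1. Set $x_0^*=t_0=0$ and $\theta_0=1$. Choose probabilities $\pi_i\propto\ell_i$ in the *accelerated* mode and $\pi_i\propto\ell_i^2$ in the *anchored* mode.
> 2. For $k=0,1,\dots$:
>    - $c_k=(1-\theta_k)x_k^*+\theta_kt_k$
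>    - draw $i$ with probability $\pi_i$
>    - $d_k=\mathbf A_i^\top\big(\mathbf A_i\nabla g^*(c_k)-b_i\big)/(L\ell_i^2)$
>    - $x_{k+1}^*=c_k-d_k$
>    - $t_{k+1}=t_k-(\pi_i/\theta_k)d_k$ (accelerated), or $t_{k+1}=0$ (anchored)
>    - $\theta_{k+1}=\big(\sqrt{\theta_k^4+4\theta_k^2}-\theta_k^2\big)/2$
>
> **Output after $k$ steps:** $x_k=\nabla g^*(x_k^*)$.

Besides the numbers $\ell_i$, the method stores a constant number of vectors in $\mathbb R^n$. It does not need to know $\hat y$ or the number of steps.

## IV. Convergence results for the capped Bregman-Kaczmarz method

Set
$$B_k=\frac{(\sum_i\ell_i)^2}{(k+1)^2}\quad\text{(accelerated mode)},\qquad B_k=\frac{\sum_i\ell_i^2}{k+1}\quad\text{(anchored mode)}.$$
The accelerated case of the following lemma is the standard estimate of [14], [15]. We give the proof because $\hat y$ need not minimize $\Psi_s$.

**Lemma IV.1.** *There are vectors $y_k$ with $x_k^*=\mathbf A^\top y_k$ and*
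$$\mathbb E[\Psi_s(y_k)-\Psi_s(\hat y)]\le2LB_k\|\hat y\|_2^2\qquad(k\ge1).$$

*Proof.* Write $x_k^*=\mathbf A^\top y_k$, $t_k=\mathbf A^\top z_k$ and $c_k=\mathbf A^\top v_k$, where $y_0=z_0=0$ and $v_k=(1-\theta_k)y_k+\theta_kz_k$. Let $r=\nabla\Psi_s(v_k)$, with blocks $r_i$, and let $L_i=L\ell_i^2$. Then $y_{k+1}$ arises from $v_k$ by subtracting $r_i/L_i$ in block $i$. By (5) and (14), this lowers $\Psi_s$ by at least $\|r_i\|_2^2/(2L_i)$.

Put $D_k=\Psi_s(y_k)-\Psi_s(\hat y)$, and let $\mathbb E_k$ be the expectation over step $k$. Comparing $v_k$ with $y_k$ and $\hat y$ by convexity gives
$$\mathbb E_kD_{k+1}\le(1-\theta_k)D_k+\underbrace{\theta_k\langle r,z_k-\hat y\rangle-\sum_i\frac{\pi_i\|r_i\|_2^2}{2L_i}}_{=:W_k}.\tag{16}$$

In the accelerated mode, $z_{k+1}$ arises from $z_k$ by subtracting $\pi_ir_i/(\theta_kL_i)$ in block $i$. Here $L_i/\pi_i^2=L(\sum_j\ell_j)^2$ for all $i$, so expanding the square shows that
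$$W_k=\tfrac12\theta_k^2L\Big(\sum_i\ell_i\Big)^2\big(\|z_k-\hat y\|_2^2-\mathbb E_k\|z_{k+1}-\hat y\|_2^2\big).$$
In the anchored mode, $z_k=0$ and $L_i/\pi_i=L\sum_j\ell_j^2$. Maximizing over $r$ gives
$$W_k\le\tfrac12\theta_k^2L\sum_i\ell_i^2\,\|\hat y\|_2^2 .$$

Divide (16) by $\theta_k^2$ and sum over the steps. The terms $D_k$ telescope, because $\theta_0=1$ and $(1-\theta_k)/\theta_k^2=1/\theta_{k-1}^2$. The same identity gives $\theta_{k-1}\le2/(k+1)$, and the claim follows in both modes. ∎

**Theorem IV.2.** *Let $f:\mathbb R^n\to\mathbb R$ be 1-strongly convex, let (1) be consistent, and let $1\le s\le n/2$. In either mode and for all $k\ge1$, Algorithm 1 satisfies*
$$\mathbb E\|x_k-\hat x\|_2^2\le72\,L\,B_k\|\hat y\|_2^2+81\,\frac{\operatorname{tail}_s(\hat x)^2}{s}.\tag{17}$$
*In particular, (4) holds in the accelerated mode with single rows and $\ell_i=\|a_i\|_{(s)}$, provided that $\hat x$ is $s$-sparse.*

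*Proof.* Insert Lemma IV.1 into (15). ∎

**Remark IV.3.** Let $\hat x$ be $s$-sparse and let the entries of $\mathbf A$ lie in $[-1,1]$. Put $R^2=m\|\hat y\|_2^2$ and take $\ell_i=\sqrt s$. The better of the two modes reaches mean squared error $\varepsilon^2$ after
$$O\Big(1+\min\Big\{\frac{s\log(n/s)R^2}{\varepsilon^2},\ \frac{\sqrt{ms\log(n/s)}\,R}{\varepsilon}\Big\}\Big)$$
row steps. For entries $\pm1$ and small $\varepsilon$, the bound of [1] asks for at least order $\sqrt{mn}\,R/\varepsilon$ steps.

With a single block, the accelerated mode is a deterministic linearized Bregman method. Its rate contains the largest spectral norm of an $s$-column submatrix in place of $\|\mathbf A\|_2$.

For matrices that allow sparse recovery, the dependence on $\varepsilon$ can be improved by restarting and thresholding, as in [8]. We use the robust null space property of order $2s$ [17]: there are $\rho\in[0,1)$ and $\gamma>0$ such that
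$$\|v_J\|_2\le\frac{\rho}{\sqrt{2s}}\|v_{[n]\setminus J}\|_1+\gamma\|\mathbf Av\|_2\quad\text{for all }v\text{ and all }|J|\le2s.\tag{18}$$

**Theorem IV.4.** *Let $4s\le n$ and assume (18). Let $b=\mathbf Ax^\natural$, where $x^\natural$ is $s$-sparse and $\|x^\natural\|_2\le r_0$. Suppose that $s,\rho,\gamma,r_0$ are known, and put $\Gamma=\gamma\sqrt L/(1-\rho)$. For every integer $N\ge1$ and $\eta\in(0,\frac12)$, restarts of Algorithm 1 give a point within $2^{-N}r_0$ of $x^\natural$ with probability at least $1-\eta$. The total number of steps is*
$$O\Big(\Big(1+\min\Big\{\Gamma\sum_i\ell_i,\ \Gamma^2\sum_i\ell_i^2\Big\}\Big)N\log\frac N\eta\Big).$$

*Proof.* We start from $x=0$ and halve the error bound $N$ times. Suppose that $x$ is $s$-sparse and that $\hat v=x^\natural-x$ has norm at most $r$. Put
$$\lambda=\frac{r}{(1-\rho)\sqrt{2s}},\qquad J=\operatorname{supp}\hat v,\qquad u=\hat v+\lambda\operatorname{sign}(\hat v).$$
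Then $|J|\le2s$ and $\|u\|_2\le r(2-\rho)/(1-\rho)$.

By (18), $u$ is a subgradient at $v=0$ of $\|u\|_2$ times the right side of (18). The sum rule gives $u=q+\mathbf A^\top y$ with
$$q_J=0,\qquad\|q\|_\infty\le\rho(2-\rho)\lambda\le\lambda,\qquad\|y\|_2\le2\gamma r/(1-\rho).$$
Hence $S_\lambda(\mathbf A^\top y)=\hat v$. So $\hat v$ minimizes (3) subject to $\mathbf Av=b-\mathbf Ax$, with multiplier $y$.

Run Algorithm 1 on this problem with $2s$ and $\sqrt2\,\ell_i$ in place of $s$ and $\ell_i$. The new right-hand side of a block is computed when that block is read. By (17) and Markov's inequality, $O(1+\min\{\Gamma\sum_i\ell_i,\Gamma^2\sum_i\ell_i^2\})$ steps in the better mode give a point within $r/12$ of $\hat v$ with probability at least $3/4$.

Repeat this independently $O(\log(N/\eta))$ times. By Hoeffding's inequality, with probability at least $1-\eta/N$ more than half of the outputs are that close. Choose an output $v$ that lies within $r/6$ of more than half of the outputs. Then $\|v-\hat v\|_2\le r/4$. Keeping only the $s$ largest entries of $x+v$ at most doubles its distance to $x^\natural$. This gives an $s$-sparse point with error at most $r/2$. A union bound over the $N$ stages finishes the proof. ∎

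We turn to unknowns $X\in\mathbb R^{n\times n'}$ with $n\le n'$ and equations $\langle A_i,X\rangle=b_i$. Here $\|\cdot\|_{(s)}$, $\operatorname{tail}_s$ and $G$ are applied to the vector of singular values. The maps $T$ and $S_\lambda$ act on the singular values and keep the singular vectors.

**Theorem IV.5.** *Let $f(X)=\lambda\|X\|_*+\frac12\|X\|_F^2$ and $\ell_i=\|A_i\|_{(s)}$. Run Algorithm 1 with $\nabla g^*=T\circ S_\lambda$ and with $2L$ in place of $L$. Then (17) holds in the Frobenius norm with $2L$ in place of $L$. Its last term vanishes if the solution has rank at most $s$.*

*Proof.* We check the three lemmas of Section III. A differentiable convex function that is invariant under permutations and sign changes stays convex and differentiable when applied to singular values, and its gradient acts on the singular values [18]. So $G$ is convex with $\nabla G=T$.

Write $\widetilde U=\begin{pmatrix}0&U\\U^\top&0\end{pmatrix}$. Its eigenvalues are the singular values of $U$, their negatives, and zeros. For symmetric matrices $Y,Z$ with orthonormal eigenvectors $y_i,z_j$ and eigenvalues $\alpha_i,\beta_j$, the weights $P_{ij}=\langle y_i,z_j\rangle^2$ are doubly stochastic.

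*Smoothness.* Sum the scalar inequality
$$\psi(\beta)-\psi(\alpha)-\psi'(\alpha)(\beta-\alpha)\le\tfrac{p-1}2\big(\omega(\alpha)+\omega(\beta)\big)(\beta-\alpha)^2$$
over the pairs $(\alpha_i,\beta_j)$ with weights $P_{ij}$. Since $\langle z_j,(Z-Y)y_i\rangle=(\beta_j-\alpha_i)\langle z_j,y_i\rangle$, we get
$$\operatorname{tr}\big[\psi(Z)-\psi(Y)-\psi'(Y)(Z-Y)\big]\le\tfrac{p-1}2\operatorname{tr}\big[(\omega(Y)+\omega(Z))(Z-Y)^2\big].$$
Let $U$ have rank greater than $2s$, and scale so that $\tau(U)=1$. Then $\Phi(U,1)=\frac12\operatorname{tr}\psi(\widetilde U)+2s\kappa$. Taking $Y=\widetilde U$ and $Z=\widetilde U\pm\epsilon\widetilde V$ bounds the left side of (11) by $(p-1)\operatorname{tr}[\omega(\widetilde U)\widetilde V^2]$.

By (10), we have $0\preceq\omega(\widetilde U)\preceq I$ and $\operatorname{tr}\omega(\widetilde U)\le4es$. Ky Fan's maximum principle therefore gives the bound $4e(p-1)\|V\|_{(s)}^2\le2L\|V\|_{(s)}^2$. On a line $U+tV$ the rank is at most $2s$ either for finitely many $t$ or for all $t$, and in the second case $\operatorname{rank}V\le2s$. So (9) follows as before, with $2L$.

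*Error bound.* Sum (12) with the weights $P_{ij}$ that belong to $\widetilde U$ and $\widetilde V$. This gives both inequalities in (13), multiplied by two. Hence Lemma III.2 holds unchanged.

*Mirror map.* The function $h^*$ is the indicator of the spectral norm ball of radius $\lambda$. If $\|Z-U\|_2\le\lambda$, Weyl's inequality shows that the singular values of $U$ dominate those of $S_\lambda(Z)$. So Lemma III.3 holds with $\nabla g^*=T\circ S_\lambda$.

The proof of Lemma IV.1 needs no change. ∎

## V. Lower bounds and examples

We first compare Theorem IV.2 with arbitrary methods. A method may know $m,n,s,\lambda$, all $\|a_i\|_{(s)}$ and $\|\hat y\|_2$. It learns $(a_i,b_i)$ by reading equation $i$. It may choose equations adaptively and at random, and it has unlimited time and memory.

**Theorem V.1.** *Let $f$ be given by (3) with $\lambda>0$. Let $n\ge5s$ and $\log_2(n/s)\le k\le m/50$. There is a random system (1) with entries in $\{0,\pm1\}$, an $s$-sparse solution $\hat x$ of (2), and a multiplier $\hat y$ of fixed norm, such that the output $x$ of every method reading at most $k$ equations satisfies*
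$$\mathbb E\|x-\hat x\|_2^2\ge\frac{\log(n/s)}{160}\cdot\frac{\sum_i\|a_i\|_{(s)}^2\,\|\hat y\|_2^2}{k}.$$
*All rows have $\|a_i\|_{(s)}=\sqrt s$. Thus the anchored bound in (17) is optimal up to a constant in this range, and the accelerated bound is optimal up to a constant when $m=50k$.*

*Proof.* Put $d=\lfloor n/s\rfloor-1\ge4$ and $M=\lfloor m\log_2d/(4k)\rfloor$. The assumptions give
$$16\log d\le M\le m,\qquad M\ge\frac{m\log_2d}{5k},\qquad\log_2d\ge\log(n/s).$$
There are vectors $C_1,\dots,C_d\in\{\pm1\}^M$ with $|\langle C_j,C_l\rangle|\le M/2$ for $j\ne l$. Indeed, by Hoeffding's inequality random signs fail with probability less than $d^2e^{-M/8}\le1$.

Choose $d+1$ disjoint groups of $s$ columns. In the first $M$ rows, which we call informative, every column of group $j\le d$ equals $C_j$. The other $m-M$ rows are one on group $d+1$. All remaining entries are zero. Draw $J$ uniformly from $[d]$, let $\hat x$ equal $\lambda$ on group $J$ and zero elsewhere, and put $b=\mathbf A\hat x$.

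Let $\hat y$ equal $2\lambda C_J/M$ on the informative rows and zero elsewhere. Then $S_\lambda(\mathbf A^\top\hat y)=\hat x$, so $\hat x$ solves (2) with multiplier $\hat y$. Moreover,
$$\sum_i\|a_i\|_{(s)}^2\,\|\hat y\|_2^2=\frac{4ms\lambda^2}{M}\le\frac{20ks\lambda^2}{\log_2d}.\tag{19}$$
Finally, put the equations in uniformly random order.

We may assume that the method reads $k$ distinct equations. Whichever positions it chooses, the rows it receives form a uniform sample without replacement, independent of $J$ and of its own randomness. The expected number of informative rows in the sample is $kM/m\le\frac14\log_2d$. With probability at least $1/2$ there are at most $\frac12\log_2d$ of them.

Fix such a sample and the randomness of the method. Informative rows have right-hand sides $\pm s\lambda$, and the others have zero. So, as $J$ varies, there are at most $\sqrt d\le d/2$ different outputs. The $d$ candidates for $\hat x$ have mutual distance $\lambda\sqrt{2s}$, so each output is closer than $\lambda\sqrt{s/2}$ to at most one of them. Hence $\|x-\hat x\|_2^2\ge s\lambda^2/2$ with overall probability at least $1/4$. Combining this with (19) proves the claim. ∎

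The next example shows that the gain over earlier methods does not come only from a sharper analysis.

**Proposition V.2.** *Let $2\le m\le n$. Let $\mathbf A\in\{\pm1\}^{m\times n}$ have first column $\mathbf 1$, and let all other column sums be at most $m/2$ in modulus. Let $b=\mathbf 1$, and take (3) with $\lambda=1$. Then $\hat x=e_1$, and the following hold.*

*(a) Algorithm 1 with $s=1$ has mean squared error at most $288Lm/(k+1)^2$ in the accelerated mode and $288L/(k+1)$ in the anchored mode.*

*(b) The methods BK and ARBK of [1], started at zero, have $x_k=0$ for all $k\le\sqrt{mn}/2$.*

*(c) Let $\mathbf A$ be a Hadamard matrix and $k<\sqrt n/6$. The sparse Kaczmarz method with exact Bregman projections and uniform sampling [3], started at zero, has $\|x_k-\hat x\|_2>1/2$ with probability at least $1-k/n$.*

Random signs give such matrices whenever $m\ge8\log(2n)$.

*Proof.* The vector $\hat y=(2/m)\mathbf 1$ satisfies $S_1(\mathbf A^\top\hat y)=e_1$ and $\|\hat y\|_2^2=4/m$. So $\hat x=e_1$, and (a) is (17) with $\ell_i=1$.

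(b) In ARBK, $c_k$ is a convex combination of $x_k^*$ and $t_k$. As long as $\|c_k\|_\infty\le1$, the updates are
$$x_{k+1}^*=c_k+\frac{a_i}{n},\qquad t_{k+1}=t_k+\frac{a_i}{mn\theta_k},$$
where $1/\theta_k\le m+k$. BK is the case $\theta_k=1/m$. By induction, $x_k^*$ and $t_k$ have maximum norm at most $k(m+k)/(mn)\le3/4$ for $k\le\sqrt{mn}/2$. Hence $x_k=S_1(x_k^*)=0$.

(c) If the first row drawn is $a$, the first projection gives $x_1^*=(1+1/n)a$. With probability at least $1-k/n$ this row is not drawn again. Then $x_k^*=(1+1/n)a+v$, where $v=\sum_iy_ia_i$ involves at most $k-1$ other rows.

We have $|(x_k)_j|\ge\max\{a_jv_j,0\}$, where $a_j$ is the $j$th entry of $a$. Since $\langle a,v\rangle=0$, it follows that $\|v\|_1\le2\|x_k\|_1$. If $\|x_k-e_1\|_2\le1/2$, then $\|v\|_1\le3\sqrt n$, and orthogonality of the rows gives $|y_i|\le\|v\|_1/n\le3/\sqrt n$. Therefore
$$\tfrac12\le(x_k)_1=\tfrac1n+\sum_iy_i\le\frac{3k}{\sqrt n},$$
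which contradicts $k<\sqrt n/6$. ∎

## VI. Conclusions

When the solution of (2) is $s$-sparse, a change of the mirror map lets the Bregman-Kaczmarz method treat every row as if only its $s$ largest entries were present. This holds for every matrix, is compatible with acceleration, and costs a logarithmic factor that no method avoids in the worst case.

The method needs $s$ as an input. Overestimating it by a factor $q$ increases the accelerated iteration bound by at most $O(\sqrt q)$, while underestimating it leaves the tail term in (17). The lower bound covers less than one pass over the system, and we do not claim that (4) is optimal for $k\gg m$.
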